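# NET HAZARDS WITH CONTINUOUS MARKS: IDENTIFICATION AND OPTIMAL RATES UNDER PROPORTIONAL PER-CONTACT RISK

Claude

*Autonomous unpublished manuscript*

The mark-specific proportional hazards model describes crude hazards. Scientific interest usually lies in the net hazard, the rate of failure with a given mark when all competing marks are removed. This article studies a model in which failure is the first transmitting contact of an unobserved marked point process. The process is independent of a continuous covariate, which acts log-linearly on each transmission probability. The process must have joint intensities, and the number $N$ of transmitting contacts must satisfy $E2^N<\infty$ at each covariate value. Dependence among the risks is otherwise unrestricted. We show that the net hazard is identified when no finite sum of values that the regression function takes on sets of positive measure is zero. In particular, one scalar covariate with a strictly monotone coefficient function identifies a continuum of dependent risks. The condition on sums cannot be dropped, and the base 2 cannot be lowered. For a scalar covariate, complete follow-up and geometrically bounded joint intensities, we obtain confidence bands and matching minimax lower bounds. The rate is nearly parametric when the covariate has the same nonzero effect on all marks, and slower than every power of the sample size when its effect varies smoothly with the mark.

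*Key words and phrases.* Competing risks, frailty, HIV vaccine trial, identifiability, marked point process, minimax rate, per-contact vaccine efficacy.

## 1. Introduction

Half a century ago Tsiatis [18] showed that the time and cause of failure do not determine how a cause would act if its competitors were removed. The same obstacle arises when the cause is a continuous mark. In an HIV vaccine trial, for instance, the mark $V$ is the genetic distance from the infecting virus to the vaccine strain, and it is seen only at the infection time $T$. Sun, Gilbert and McKeague [16] developed inference for the model

$$\lambda(t,v|z)=\lambda_0(t,v)\exp\{\beta(v)^Tz\}. \tag{1}$$

Here $\lambda(t,v|z)$ is a *crude* hazard: the rate of failure with mark $v$ among subjects who have so far escaped every mark.

In their Section 5 they point out that the scientific target is often the *net* hazard, whose identification calls for assumptions such as independence of the risks. To read their hazard ratios as per-contact efficacy, they also assume equal exposure rates in the two arms. Randomization does not secure this among subjects still at risk, because highly exposed subjects leave the placebo arm sooner; see Fay et al. [7].

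In this article we place the log-linear form in (1) on individual contacts, and let the contacts form an unknown point process independent of the covariate. We require joint intensities, an exponential moment, and a covariate support with nonempty interior. There are three main findings.

1. The net hazard is identified when $\beta$ is *nonresonant*, an arithmetic condition that holds automatically if $\beta$ is not constant on any set of positive measure. One scalar covariate is enough (Theorem 1). Hence, if the crude hazard follows (1) with a coefficient function of the latter kind, it *equals* the net hazard, whether or not the risks are independent.
2. Both nonresonance and the exponential moment condition are sharp (Theorem 2).
3. For a scalar covariate and complete follow-up, under the bounds in Condition B, the minimax error for the cumulative net hazard is as follows (Theorems 3 and 4).

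| Class of coefficient functions | Minimax error |
|---|---|
| constant, bounded away from zero | $n^{-1/2+o(1)}$ |
| bounded away from zero | $\exp\{-\Theta(\kappa_n)\}$ |
| derivative bounded away from zero, sign change allowed | $\Theta\{(\log\log n)^{-2}\}$ |

Here $\kappa_n=(\log n\,\log\log n/\log\log\log n)^{1/2}$.

The idea behind Theorem 1 is short. As a function of $z$, the crude density is the Laplace transform of a signed measure. The net hazard contributes an atom at $\beta(v)$. Competition from earlier contacts contributes mass at the points $\beta(v)+\beta(v_1)+\cdots+\beta(v_k)$. When the coefficients of the competing marks are spread continuously, this mass has no atoms, so the net hazard can be separated from it.

The closest earlier results are those of Heckman and Honoré [9] and Abbring and van den Berg [1], which follow the single-risk theorem of Elbers and Ridder [6]. They identify finitely many dependent risks from covariates, and [1] also uses analytic continuation. They need the vector of relative risks to range over at least an open set. With log-linear effects this requires as many continuous covariates as there are risks, which rules out a continuum. Their assumptions and ours are not nested: [1] allows unknown regression functions and needs only finite frailty means, but its frailties are constant in time. Botosaru [2] treats one risk with a Lévy frailty process.

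Other work uses parametric copulas (Deresa and Van Keilegom [4]), or Archimedean copulas with exclusion restrictions (Hiabu, Lo and Wilke [10]; Tedesco [17]). Lee [11] treats transformation models for finitely many latent times. Shih, Lo and Wilke [15] leave the copula free and identify ratios of covariate effects. We know of no earlier identification theorem or minimax rate for the net hazards of a continuum of risks with unspecified dependence.

Some of our tools have precedents. The alternating series (4), and the role of the number 2, are related to the species estimator of Good and Toulmin [8]. The use of a modulus of continuity and its dual follows Donoho and Liu [5], and Polyanskiy and Wu [13] combine that method with complex analysis. Lemma A.4 uses techniques from weighted polynomial approximation [12].

Section 2 presents the model and the results. Section 3 applies them to vaccine efficacy, and Section 4 discusses limitations. Proofs are in the Appendix.

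## 2. Per-contact proportional hazards model

### 2.1. Contacts and net hazards

Write $x=(t,v)\in[0,\tau]\times[0,1]$. Each subject has a finite random set $\Xi$ of contacts. Contact $j$ has a time and mark $x_j=(t_j,v_j)$ and a weight $q_j>0$. Given $\Xi$ and the time-independent covariate $Z=z$, the contacts transmit independently, with probabilities

$$q_j(z)=q_j\exp\{\beta(v_j)^Tz\}. \tag{2}$$

The pair $(T,V)$ is the time and mark of the first transmitting contact, with $T=\infty$ if there is none. Let $N$ count all transmitting contacts, including those after $T$. A *model* consists of $\beta$ and the distribution of $\Xi$.

**Condition A.**

- (A.1) $Z$ is independent of $\Xi$, and its support $\mathcal Z\subset\mathbb R^p$ is compact with nonempty interior. The function $\beta$ is bounded and measurable, and $q_j(z)<1$ for $z\in\mathcal Z$.
- (A.2) For each $k\ge1$ there is a joint intensity $\rho_k$, meaning that for all measurable $g\ge0$,
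$$E\sum_{j_1,\dots,j_k\ \mathrm{distinct}}q_{j_1}\cdots q_{j_k}\,g(x_{j_1},\dots,x_{j_k})=\int g\,\rho_k\,dx_1\cdots dx_k .$$
- (A.3) $E(2^N|Z=z)<\infty$ for every $z\in\mathcal Z$.

Put $\lambda_0=\rho_1$ and $\Lambda_0(t,v)=\int_0^t\int_0^v\lambda_0(s,u)\,du\,ds$. Suppose that only marks in $[v,v+h]$ can transmit. By Lemma A.1, the probability of failure by time $t$ is then $h\int_0^t\lambda^{\rm net}(s,v|z)\,ds+o(h)$, where

$$\lambda^{\rm net}(t,v|z)=\lambda_0(t,v)\exp\{\beta(v)^Tz\}. \tag{3}$$

Thus (3) is the net mark-specific hazard. The same lemma shows that the observable density of $(T,V)$ is

$$f(x|z)=\sum_{k\ge0}(-1)^k\int_{t_1<\cdots<t_k<t}\rho_{k+1}(x_1,\dots,x_k,x)\,e^{\{\beta(v)+\beta(v_1)+\cdots+\beta(v_k)\}^Tz}\,dx_1\cdots dx_k . \tag{4}$$

If the weights equal a small constant $q$ and the contacts are Poisson with intensity $\lambda_0/q$, the risks are independent and the crude hazard is (1). We call this the *Poisson model*.

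Replacing $\lambda_0$ by a random field $a(t,v)$ gives each subject a separate baseline hazard. Then $\rho_k=E\prod_i a(x_i)$, and (A.3) reads $E\exp\{\int a(x)e^{\beta(v)^Tz}dx\}<\infty$. For a shared gamma frailty with mean 1 and variance $\sigma^2$, this means $\sigma^2E(N|Z=z)<1$.

Condition A also allows clustered and negatively dependent contacts. Condition (A.3) is automatic if the number of contacts is bounded.

### 2.2. Identification results

Let $m(dv)=\Lambda_0(\tau,dv)$, and let

$$D=\{b\in\mathbb R^p: m\{v:\beta(v)=b\}>0\}.$$

This set is countable. Let $\Gamma$ be the set of sums of one or more elements of $D$, with repetition allowed. The model is *resonant* if $0\in\Gamma$, and *diffuse* if $D$ is empty. Diffuse models are nonresonant, and a model is diffuse if one component of $\beta$ is strictly monotone.

**Theorem 1.** *Let two models satisfy Condition A. Assume that both are nonresonant, or that at least one is diffuse. Suppose that, for some $t\le\tau$, they give the same distribution to*

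$$(\mathbf 1\{T\le t\},\ V\mathbf 1\{T\le t\},\ Z).$$

*Then they have the same $\Lambda_0(t,\cdot)$, and their coefficient functions agree $\Lambda_0(t,dv)$-almost everywhere. In particular, if they give the same distribution to $(T,V,Z)$, their net hazards agree almost everywhere.*

No limit at time zero is involved, and one inspection time identifies the cumulative net hazard at that time. The theorem also covers a censoring time $C$ that is independent of $(T,V)$ given $Z$ and has $P(C\ge\tau|Z)>0$, since the crude hazard is then identified.

**Corollary 1.** *Assume Condition A. Suppose the crude hazard has the form (1), with an integrable baseline and a bounded coefficient function that is not constant on any set of positive Lebesgue measure. Then the crude and net hazards are equal almost everywhere.*

In this situation the procedures of [16] estimate net quantities.

Finitely many causes are covered by representing each cause as an interval of marks, with each contact placed uniformly in the interval for its cause.

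**Corollary 2.** *Consider models satisfying Condition A with $K$ causes, each of positive probability, whose coefficients $b_1,\dots,b_K$ are linearly independent over the rationals. In this class, the distribution of $(T,V,Z)$ determines the distribution that results from removing any set of causes.*

Rational independence holds for almost every $(b_1,\dots,b_K)$, even when $p=1$. The next theorem shows that the conditions of Theorem 1 are sharp.

**Theorem 2.** *(a) For every resonant Poisson model satisfying Condition A, there is another model satisfying Condition A with the same $\beta$ and the same distribution of $(T,V,Z)$, but a different $\Lambda_0(\tau,1)$.*

*(b) Let $p=1$ and $\mathcal Z=[-1,1]$, and let $\beta$ be continuously differentiable with a simple zero in $(0,1)$. For every $r\in(1,2)$ there are two models with this $\beta$ that satisfy (A.1), (A.2) and $\sup_zE(r^N|Z=z)<\infty$, give the same distribution to $(T,V,Z)$, and have different $\Lambda_0(\tau,1)$.*

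The setting of Tsiatis corresponds to $\beta\equiv0$, the simplest resonance. With two causes and $p=1$, resonance occurs exactly when $b_1b_2=0$ or $b_1/b_2$ is a negative rational. Part (b) applies, for example, to the diffuse case $\beta(v)=v-1/2$.

### 2.3. Confidence bands for the net hazard

Fix $M>1$.

**Condition B.**

- (B.1) $p=1$, $\tau=1$, and $Z$ has an unknown density on $\mathcal Z=[-1,1]$ that is at least $1/(2M)$. There are $n$ i.i.d. subjects, each followed until failure or time 1.
- (B.2) (A.1) and (A.2) hold, $\rho_k\le M^k$ for all $k$, and $\lambda_0\ge1/M$. The function $\beta$ is continuously differentiable, with $|\beta|\le M$ and $|\beta'|\le M$.

Condition (B.2) implies (A.3). Let $\mathcal P$ be the class of models satisfying (B.2), with subclasses

$$\mathcal P_1:\ \beta\text{ constant},\ |\beta|\ge1/M;\qquad \mathcal P_2:\ |\beta|\ge1/M;\qquad \mathcal P_3:\ |\beta'|\ge1/M .$$

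For a model $\theta$, put $F_\theta(t,v|z)=P_\theta(T\le t,V\le v|Z=z)$ and

$$W_n(\theta)=\sup_{t,v,z}\Big|\frac1n\sum_{i=1}^n\mathbf 1\{Z_i\le z\}\big[\mathbf 1\{T_i\le t,V_i\le v\}-F_\theta(t,v|Z_i)\big]\Big| .$$

At each $(t,v)$, the band for $\mathcal P_j$ runs from the infimum to the supremum of $\Lambda_0(t,v)$ over

$$\{\theta\in\mathcal P_j: W_n(\theta)<n^{-1/2}\log n\}. \tag{5}$$

Its midpoint is the estimator $\hat\Lambda_0$, taken to be zero if (5) is empty. These quantities are measurable, because the pairs $(F_\theta,\Lambda_0)$ lie in a separable space of continuous functions.

**Theorem 3.** *Assume Condition B. Uniformly over $\mathcal P_j$, with probability $1-O(1/n)$, the band contains $\Lambda_0$ on all of $[0,1]^2$ and has width at most*

$$n^{-1/2+o(1)}\quad(j=1),\qquad e^{-c\kappa_n}\quad(j=2),\qquad C(\log\log n)^{-2}\quad(j=3).$$

*For $j=2$ the width is also at most $n^{-1/6+o(1)}+C\max_v|\beta(v)-\beta(0)|$. The constants $c,C>0$ depend only on $M$.*

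Since $\Lambda_0\le M$, bounds of the same form hold for $E\sup_{t,v}|\hat\Lambda_0-\Lambda_0|$. The last assertion shows that the band benefits from a nearly constant $\beta$ without assuming one.

### 2.4. Lower bounds

Let $Z$ be uniform on $[-1,1]$ and fix $\beta$ as in (B.2). Let $R_n(\beta)$ be the minimax mean absolute error for $\Lambda_0(1,1)$ over the models in $\mathcal P$ with this $\beta$.

**Theorem 4.** *Assume Condition B. There are $c,C>0$, depending on $M$ and $\beta$, such that for all large $n$:*

*(a) $R_n(\beta)\ge cn^{-1/2}$;*

*(b) $R_n(\beta)\ge e^{-C\kappa_n}$ if $\beta$ is not constant;*

*(c) $R_n(\beta)\ge c(\log\log n)^{-2}$ if $\beta$ has a simple zero in $(0,1)$.*

The class $\mathcal P_2$ allows nonconstant $\beta$, and $\mathcal P_3$ allows $\beta(v)=v-1/2$. Theorems 3 and 4 therefore give the table in Section 1. Knowing $\beta$ does not improve those rates.

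## 3. Application to vaccine efficacy

Consider a blinded randomized trial with arms $a=0,1$, and let $Z$ be a continuous baseline covariate. Suppose the contact times and marks have the same distribution in both arms, with an integrable intensity $\lambda_E(t,v)$. The weights and the coefficient function may differ between the arms. Protection may thus wane, vary among subjects, and be correlated with exposure.

The ratio $\lambda_a^{\rm net}(t,v|z)/\lambda_E(t,v)$ is the mean transmission probability of a contact at $(t,v)$ in arm $a$. The proportional reduction in this probability is

$$\mathrm{VE}^{\rm net}(t,v|z)=1-\lambda_1^{\rm net}(t,v|z)/\lambda_0^{\rm net}(t,v|z). \tag{6}$$

If each arm satisfies Condition A and is nonresonant, Theorem 1 identifies (6) almost everywhere that its denominator is positive. This requires neither exposure data nor equal exposure among subjects still at risk.

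Under Condition B, Theorem 3 applies within each arm, and so to ratios of cumulative net hazards over a fixed rectangle. The nearly parametric rate requires only that $Z$ have a common nonzero effect on all strains. The effect of the vaccine may depend on both strain and time.

To see that the distinction matters, take $\tau=1$ and let the individual hazard be $2^{-a}(Uv+1-v)e^{\beta(v)z}$. Here $U$ is standard exponential, $\beta$ is strictly monotone, and $|\beta(v)z|\le1/2$. Condition A holds, and the vaccine halves every risk. At $z=0$ the crude hazard is

$$2^{-a}\Big\{\frac{v}{1+2^{-a}t/2}+1-v\Big\}.$$

At $t=1$ the crude efficacy falls from 50% at $v=0$ to 40% at $v=1$, which wrongly suggests weaker protection against distant strains. The identified quantity (6) is 50% throughout.

## 4. Discussion

Independence of a continuum of risks can be replaced by a regression assumption on individual contacts. That assumption is substantial. The log-linear form (2) must hold exactly, and the contact process must be independent of $Z$, at least within strata. A randomized dose makes the second requirement more credible than an observational risk score does. Condition (A.2) allows the marks of one subject's contacts to be tightly clustered, but excludes exact ties.

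Theorem 4 limits the practical reach of identification. Its least favorable models are perturbations of the Poisson model, so an approximate fit of (1) supports the conclusion of Corollary 1 only weakly. Under Condition B, polynomial accuracy requires a covariate that acts equally on all marks. A trial aimed at per-contact efficacy should therefore try to record or randomize such a variable.

The lower bounds concern general contact processes, and smaller frailty classes might permit faster rates. We have not studied the computation of (5) or its finite sample behavior.

## APPENDIX

**Lemma A.1.** *(a) Assume (A.1), (A.2) and that $\rho_2$ is integrable. Fix $t$ and $z$. For almost every $v$, the probability of a transmitting contact in $[0,t]\times[v,v+h]$ is $h\int_0^t\lambda^{\rm net}(s,v|z)\,ds+o(h)$.*

*(b) Under Condition A, (4) holds. The sum of the absolute values of its terms has integral $E(2^N|Z=z)-1$ over $x$.*

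*Proof.* (a) By the Bonferroni inequalities, the probability differs from the integral of (3) over the rectangle by at most a constant times the integral of $\rho_2$ over pairs of points in the rectangle. For $h\le\eta$ the latter is at most $\int_v^{v+h}r_\eta(u)\,du$, where $r_\eta(u)$ integrates $\rho_2$ over both times and over second marks within $\eta$ of $u$. Apply Lebesgue's differentiation theorem, and then note that $r_\eta\downarrow0$ almost everywhere as $\eta\downarrow0$ along a sequence.

(b) By (A.2) there are no tied times. Given $\Xi$, contact $j$ is the first to transmit with probability $q_j(z)\prod_{t_i<t_j}\{1-q_i(z)\}$. Expand the product. The absolute values of the terms, summed also over $j$, total $\prod_j\{1+q_j(z)\}-1$. This has mean $E(2^N|Z=z)-1$, so Fubini's theorem and (A.2) give (4). □

The next lemma supplies the alternatives for Theorems 2(a) and 4.

**Lemma A.2.** *Fix a Poisson model $(\lambda_0,\beta)$ with crude density $f$, and fix $t_0\in(0,\tau)$. Let $\mu_0$ be the image of $\mathbf 1\{t\le t_0\}\lambda_0(x)\,dx$ under $x\mapsto\beta(v)$, and put $\Pi=\sum_{k\ge1}\mu_0^{*k}/k!$. For every sufficiently small $\eta>0$ the following holds. Given a real number $\delta$ and a real measurable function $\phi$, both bounded in absolute value by $\eta$, there is a model satisfying Condition A, with the same $\beta$, such that*

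$$\tilde\rho_k\le(1+\eta)\lambda_0^{\otimes k},\qquad \tilde\lambda_0(x)=\lambda_0(x)(1+\delta\mathbf 1\{t>t_0\}),$$

$$\tilde f(x|z)-f(x|z)=\mathbf 1\{t>t_0\}\lambda_0(x)e^{\beta(v)^Tz}\Big\{\delta+\int\phi(s)e^{s^Tz}\,\Pi(ds)\Big\}. \tag{7}$$

*Proof.* Put $h_0=0$ and $h_1(x)=\delta\mathbf 1\{t>t_0\}$. For $k\ge1$, define a symmetric function $h_{k+1}$ of $k+1$ points as follows. If exactly one point is later than $t_0$, then $h_{k+1}=(-1)^k\phi(s)$, where $s$ is the sum of $\beta$ over the other $k$ points. Otherwise $h_{k+1}=0$.

Use a constant weight $q$ satisfying (A.1). Let $\alpha(dx)=\lambda_0(x)\,dx/q$, with total mass $A$. Following the inversion formula for Janossy densities ([3], Section 5.4), set

$$j_k=e^{-A}+\sum_{l\ge0}\frac{(-1)^l}{l!}\int h_{k+l}(\cdot,y)\,\alpha^{\otimes l}(dy),\qquad k\ge0 .$$

The sum is bounded by $\eta e^A$, so $j_k\ge0$ if $\eta\le e^{-2A}$. Absolute convergence and the binomial theorem give

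$$\sum_{i\ge0}\frac1{i!}\int j_{k+i}(\cdot,y)\,\alpha^{\otimes i}(dy)=1+h_k .$$

The case $k=0$ shows that the measures $j_k\alpha^{\otimes k}/k!$ define a probability distribution on finite configurations. The other cases show that $\tilde\rho_k=(1+h_k)\lambda_0^{\otimes k}$, which implies (A.3). Substitution in (4) gives (7). □

The following form of the two-constants theorem is used for Theorem 3.

**Lemma A.3.** *Let $g$ be analytic in the unit disc, with $|g|\le1$ there and $|g|\le\varepsilon\le1$ on $[-a,a]$, where $0<a\le1/2$. Then $|g(w)|\le\varepsilon^{\omega}$, where*

$$\omega=\frac{\log\{(1+a|w|)/(a+|w|)\}}{\log(2e/a)}\ \ge\ \frac{1-|w|}{3\log(2e/a)} .$$

*Proof.* Let $U(w)=(2a)^{-1}\int_{-a}^a\log|(1-sw)/(w-s)|\,ds$. This function is continuous on the closed disc, harmonic off $[-a,a]$, zero on the circle, and at most $\log(2e/a)$. The maximum principle on the slit disc gives $\log|g|\le U\log\varepsilon/\log(2e/a)$. Now use $|(w-s)/(1-sw)|\le(a+|w|)/(1+a|w|)$. The lower bound on $\omega$ follows from $\log y\ge1-1/y$. □

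The last lemma is the main step for Theorem 4.

**Lemma A.4.** *Fix $B\ge1$ and $s_0>0$, and put $Q(s)=B(1+|s|)\log(e+|s|)$. There are $c,C>0$ such that, for all large $L$, every entire $\psi$ with $\psi(0)=1$ and $|\psi(s)|\le e^{L+|s|}$ on $\mathbb C$ satisfies*

$$\int_{\mathbb R}|\psi|e^{-Q}\ge\frac{c}{(\log L)^2},\qquad \int_{s_0}^\infty|\psi|e^{-Q}\ge\exp\Big\{-C\Big(\frac{L\log L}{\log\log L}\Big)^{1/2}\Big\}.$$

*Proof.* We first reduce to polynomials. By Cauchy's estimate, the $j$th Taylor coefficient of $\psi$ is at most $e^L(e/j)^j$ in modulus. For $s>0$ and $j\ge2$,

$$s^j\le\{j/(e\log j)\}^jj^s,\qquad j^se^{-Q(s)}\le(j/s)^s\le e^{j-s}.$$

Hence $\int|s|^je^{-Q}\le2(j/\log j)^j$. Let $P$ be the Taylor polynomial of $\psi$ of degree $d=\lceil3L/\log\log L\rceil$. For large $L$,

$$\int_{\mathbb R}|\psi-P|e^{-Q}\le2e^L\sum_{j>d}(e/\log j)^j\le e^{-L}.$$

It therefore suffices to bound $I_P=\int_{S}|P|e^{-Q}$ from below, for $S=\mathbb R$ and for $S=[s_0,\infty)$.

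Put $a=d/\log d$. Since $Q(a)\le Cd$, we have $\int_{a/2}^a|P|\le I_Pe^{Cd}$. Expand $P$ in Legendre polynomials rescaled to $[a/2,a]$. The $j$th Legendre polynomial is bounded by 1 on $[-1,1]$ and by $(2|y|)^j$ at other real $y$. Thus, for some constant $C_1$,

$$|P(s)|\le I_P(e|s|/a)^{C_1d},\qquad |s|\ge a .$$

Define $Q^*(s)=Q(s)$ for $|s|\le a$, and $Q^*(s)=(C_1+1)d\log(e|s|/a)$ otherwise. Then $\int_S|P|e^{-Q^*}\le2I_P$. Direct integration gives

$$\int_1^\infty\frac{Q^*(s)}{s^2}\,ds\le C(\log d)^2,\qquad\int_1^\infty\frac{Q^*(s)}{s^{3/2}}\,ds\le C(d\log d)^{1/2}. \tag{8}$$

For nonreal $\xi$, let $K_\xi(s)=|\operatorname{Im}\xi|/(\pi|s-\xi|^2)$ be the Poisson kernel. Every polynomial satisfies

$$\log|P(\xi)|\le\int_{\mathbb R} K_\xi\log|P|, \tag{9}$$

because each linear factor does.

Take $S=\mathbb R$ and $|\xi|=(\log d)^{-2}$. Since $K_\xi(s)\le2|\xi|/s^2$ for $|s|\ge1$, (8) gives $\int K_\xi Q^*\le C$. By (9) and Jensen's inequality,

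$$|P(\xi)|\le C\int K_\xi|P|e^{-Q^*}\le CI_P/|\operatorname{Im}\xi| .$$

The mean of $\log|P|$ over this circle is at least $\log|P(0)|=0$, and $\log|\sin|$ is integrable. Hence $I_P\ge c(\log d)^{-2}$.

Take $S=[s_0,\infty)$, and apply (9) to $u\mapsto P(s_0+u^2)$ at $\xi=is_0^{1/2}$. This gives $0\le\int_S w\log|P|$ for the probability density $w(s)=s_0^{1/2}/\{\pi s(s-s_0)^{1/2}\}$. By Jensen's inequality and (8),

$$0\le\log(2I_P)+\int_S w\log w+\int_S wQ^*\le\log(2I_P)+C(d\log d)^{1/2}.$$

Substituting the value of $d$ proves both claims. □

**Proof of Theorem 1.** Deleting the contacts after time $t$ preserves the hypotheses, so we may take $t=\tau$. Tildes refer to the second model.

Integrate (4) over time. The density of $V$ on $\{T\le\tau\}$ given $Z=z$ is then $\int e^{s^Tz}\nu_v(ds)$, where

$$\nu_v(B)=\sum_{k\ge0}(-1)^k\int_{t_1<\cdots<t_k<t}\mathbf 1_B\Big(\beta(v)+\sum_{i=1}^k\beta(v_i)\Big)\rho_{k+1}(x_1,\dots,x_k,x)\,dx_1\cdots dx_k\,dt . \tag{10}$$

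Choose a closed cube in $\mathcal Z$ with nonempty interior. By Lemma A.1(b), for almost every $v$ the series for $e^{s^Tz}\nu_v(ds)$ converges in total variation when $z$ is a vertex. By convexity it does so throughout the cube. The transform is therefore analytic for complex $z$ with real part in the interior of the cube. The same holds for $\tilde\nu_v$.

For almost every $v$, the two transforms agree for $P_Z$-almost every $z$. They thus agree on a dense subset of the cube, and hence on the whole complex tube. Uniqueness of Fourier transforms gives $\nu_v=\tilde\nu_v$.

We next locate the atoms. Let $\mu$ be the image of $m$ under $\beta$, and let $m'$ be the density of $m$. Almost surely no contact has its mark in $\{m'=0\}$, so $\rho_{k+1}$ vanishes almost everywhere that some $m'(v_i)=0$. For almost every $v$, the $k$th term of (10) is therefore absolutely continuous with respect to $\mu^{*k}$ shifted by $\beta(v)$. The atoms of $\mu^{*k}$ are the sums of $k$ elements of $D$. Thus

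$$\nu_v=m'(v)\,\delta_{\beta(v)}+\sigma_v,\qquad\text{with all atoms of }\sigma_v\text{ in }\beta(v)+\Gamma . \tag{11}$$

In a nonresonant model it follows that $\nu_v\{\beta(v)\}=m'(v)$.

Since $0<q_j(z)<1$, both $m$ and $\tilde m$ are equivalent to the distribution of $V$ on $\{T\le\tau\}$. So if the first model is nonresonant, (11) for the second model gives

$$\beta(v)-\tilde\beta(v)\in\tilde\Gamma\cup\{0\}\qquad m\text{-almost everywhere}. \tag{12}$$

Suppose the first model is diffuse. If $\tilde\beta$ were constant on a set of positive measure, then by (12) $\beta$ would take countably many values there, which is impossible. So the second model is diffuse too. Under either hypothesis, then, both models are nonresonant, and (12) also holds with the models exchanged.

Let $b\in D$. By (12), $\tilde\beta$ takes countably many values on $\{\beta=b\}$, up to a null set. One of them, say $\tilde b$, is taken with positive measure. Then $\tilde b\in\tilde D$ and $b-\tilde b\in\tilde\Gamma\cup\{0\}$, so $b\in\tilde\Gamma$. Hence $\Gamma\subset\tilde\Gamma$, and by symmetry $\Gamma=\tilde\Gamma$.

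If $\beta\ne\tilde\beta$ on a set of positive measure, then for some $v$ both $\beta(v)-\tilde\beta(v)$ and its negative lie in $\Gamma$. Their sum is zero, which contradicts nonresonance. So $\beta=\tilde\beta$ almost everywhere, and (11) gives $m=\tilde m$.

The last assertion follows by applying this to every $t$. □

**Proof of Corollaries 1 and 2.** In Corollary 1, the distribution of $(T,V,Z)$ is also produced by a diffuse Poisson model, whose net hazard is the given crude hazard. Apply Theorem 1.

In Corollary 2 the models are nonresonant. So $b_1,\dots,b_K$ are identified, as is $\nu_v$ for each time horizon. The part of (10) with $n_k$ earlier contacts of cause $k$ is concentrated at $\beta(v)+\sum_kn_kb_k$. These points are distinct for distinct $(n_1,\dots,n_K)$, so each part is identified. Removing causes deletes their marks $v$, and deletes the parts in which $n_k>0$ for a removed cause. □

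**Proof of Theorem 2.** (a) Take $t_0$ just below the right endpoint of the support of $\Lambda_0(dt,1)$. There is then positive mass after $t_0$, and resonance gives $\Pi\{0\}>0$. Apply Lemma A.2 with $\phi=\varepsilon\mathbf 1_{\{0\}}$ and $\delta=-\varepsilon\Pi\{0\}$, for small $\varepsilon>0$. The right side of (7) vanishes, while $\Lambda_0(\tau,1)$ changes.

(b) Choose $\eta>0$ so small that $q=e^{-\eta}>r-1$ and that $\beta$ maps a neighborhood of its simple zero diffeomorphically onto $J=(-\eta,\eta)$. We construct real symmetric functions $g_k\in L^1(J^k)$, $k\ge0$, such that

$$\sum_kr^k\|g_k\|_1<\infty,\qquad\sum_k\int g_k=1,\qquad\sum_k\int g_k\prod_{i=1}^k(1-qe^{s_iz})\,ds=0\quad(|z|\le1). \tag{13}$$

Let $\mathcal B$ be the space of sequences $g=(g_k)$ of complex symmetric functions with finite norm $\sum r^k\|g_k\|_1$. Under the symmetrized tensor product it is a commutative unital Banach algebra, generated by its elements of degree one. Its characters are therefore the maps

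$$\chi_u(g)=\sum_k\int g_k\prod_{i=1}^k\{1-qu(s_i)\}\,ds,\qquad u\in L^\infty(J),\quad\|1-qu\|_\infty\le r .$$

For $h\in L^1(J)$ put $[h]=q^{-1}(\int h,-h,0,\dots)$, so that $\chi_u([h])=\int hu$. Let $\mathcal I$ be the closed ideal generated by the elements $[h_1][h_2]-[h_1*h_2]$, with $h_1,h_2$ supported in $J/2$. The characters of $\mathcal B/\mathcal I$ correspond to those $u$ for which

$$u(s+s')=u(s)u(s')\quad\text{for almost all }s,s'\in J/2 .$$

They include $u=0$, and $u(s)=e^{sz}$ for real $|z|\le1$.

Suppose such a $u$ is not almost everywhere zero on $J/2$. Integrating the equation against a test function $h(s')$ with $\int hu=1$ shows that $u$ has a smooth version on $J/2$. Differentiating at $s'=0$ then gives $u(s)=e^{\zeta s}$ on $J/2$, for some $\zeta\in\mathbb C$.

The constraint $|1-qu|\le r$ bounds $|\operatorname{Re}\zeta|$. It also forces $|\operatorname{Im}\zeta|\le2\pi/\eta$. Otherwise $u(s)\le-1$ at one of the points $s=\pm\pi/\operatorname{Im}\zeta$, and there $|1-qu|\ge1+q>r$. This is the step that uses $r<2$.

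The possible values of $\zeta$ are thus bounded. Let $h$ be the uniform density on a sufficiently short interval about zero. Every character of $\mathcal B/\mathcal I$ then sends $[h]$ to $0$ if $u$ vanishes on $J/2$, and into the disc $|w-1|\le1/2$ otherwise. The spectrum of $[h]$ in $\mathcal B/\mathcal I$ lies in the union of these two sets.

Apply the holomorphic functional calculus ([14], Chapters 10 and 11) with the function equal to 1 near zero and to 0 near the disc. A representative $g\in\mathcal B$ of the result has $\chi_0(g)=1$, and $\chi_u(g)=0$ for $u(s)=e^{sz}$, $|z|\le1$. Its real part satisfies (13).

Now draw $(k,s_1,\dots,s_k)$ from the density $|g_k|/A$, where $A=\sum\|g_k\|_1$. Create $k$ contacts with weight $q$, marks $\beta^{-1}(s_i)$ in the chosen neighborhood, and independent uniform times in $(0,\tau/2)$. In the model $+$, add one more contact exactly when $g_k(s_1,\dots,s_k)>0$. In the model $-$, add it exactly when $g_k(s_1,\dots,s_k)<0$. The added contact is uniform on $(\tau/2,\tau)\times[0,1]$ and has a small fixed weight $q^*$.

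Both models satisfy (A.1), (A.2) and the stated moment bound, and they coincide before $\tau/2$. After $\tau/2$ their crude densities are

$$\frac{2q^*e^{\beta(v)z}}{\tau A}\sum_k\int g_k^\pm\prod_{i=1}^k(1-qe^{s_iz})\,ds ,$$

where $g_k^\pm$ are the positive and negative parts of $g_k$. By (13) these densities are equal, while the values of $\Lambda_0(\tau,1)$ differ by $q^*/A$. □

**Proof of Theorem 3.** Constants depend only on $M$ unless indicated, and all bounds are uniform in $(t,v)$. Suppose $H$ is entire, with $|H(\zeta)|\le2M\exp(Me^{M|\zeta|})$ everywhere and $|H|\le\varepsilon\le1$ on $[-1,1]$. Lemma A.3, applied in the variable $w=a\zeta$ with $a$ small and fixed, gives

$$\sup_{|\zeta|\le K}|H(\zeta)|\le C_{K,\gamma}\,\varepsilon^{1-\gamma}\qquad\text{for every }K>0\text{ and }\gamma\in(0,1). \tag{14}$$

*Step 1: the crude distributions.* Let $\theta$ be the true model and put $d_n=n^{-1/2}\log n$. Orthants form a Vapnik–Chervonenkis class, so symmetrization and the entropy bound [20] give $E\{W_n(\theta)|Z_1,\dots,Z_n\}\le Cn^{-1/2}$. By the bounded difference inequality, $W_n(\theta)<d_n$ with probability $1-O(1/n)$. This proves coverage. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(1/n)$ the empirical distribution function of $Z$ is also within $d_n$ of the true one. We work on both events.

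Take any $\tilde\theta$ in (5), and put $H(z)=F_\theta(t,v|z)-F_{\tilde\theta}(t,v|z)$. By (4), $H$ extends to an entire function with the growth required in (14). Integration by parts gives $\sup_z|\int_{-1}^zH\,dP_Z|\le Cd_n$.

Let $\varepsilon=\sup_{[-1,1]}|H|$. By (14) and Cauchy's estimate, $|H'|\le C_\gamma\varepsilon^{1-\gamma}$ on $[-1,1]$. So $H$ has constant sign and modulus at least $\varepsilon/2$ on an interval of length $c_\gamma\varepsilon^\gamma$. Hence $\varepsilon^{1+\gamma}\le C_\gamma d_n$ for every $\gamma\in(0,1)$. Using (14) again, we find a sequence $\varepsilon_n=n^{-1/2+o(1)}$ such that

$$|F_\theta(t,v|\zeta)-F_{\tilde\theta}(t,v|\zeta)|\le\varepsilon_n,\qquad|\zeta|\le2\pi M . \tag{15}$$

*Step 2: the coefficients.* By (4) and (B.2), $f(t,v|z)=\lambda_0(t,v)e^{\beta(v)z}\{1+O(t)\}$. Consider a square $[0,h]\times J$ with $v\in J$. Its probabilities at $z=1$ and at $z=0$ are of order $h^2$, and their ratio is $e^{\beta(v)}\{1+O(h)\}$. Taking $h=\varepsilon_n^{1/3}$ and using (15), we obtain

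$$\|\beta-\tilde\beta\|_\infty\le C\varepsilon_n^{1/3}. \tag{16}$$

Define $G(\zeta)=\int_0^ve^{-\beta(u)\zeta}F_\theta(t,du|\zeta)$. Let $\mu$ now denote the image of Lebesgue measure on $[0,1]$ under $\beta$. By (4),

$$G(\zeta)=\Lambda_0(t,v)+\int e^{s\zeta}\sigma(ds),\qquad|\sigma|\le M\sum_{k\ge1}\frac{M^k\mu^{*k}}{k!}. \tag{17}$$

Put $\Delta=G-\tilde G$ and $\delta=\Lambda_0(t,v)-\tilde\Lambda_0(t,v)$. It suffices to bound $|\delta|$. Integration by parts, (15) and (16) give, for large $n$,

$$\sup_{[-1,1]}|\Delta|\le C\varepsilon_n^{1/3}\le e^{-L/7},\qquad L=\log n .$$

Set $\ell=(\log L)/(4M)$ and $A=2M\exp(ML^{1/4})$.

*Step 3: the class $\mathcal P_3$.* By (17), $|\Delta|\le A$ on the strip $|\operatorname{Re}\zeta|<\ell$. The map $w=\tan\{\pi\zeta/(4\ell)\}$ takes this strip onto the unit disc. It takes $[-1,1]$ onto $[-a,a]$ with $a\asymp1/\ell$.

Let $Y=\ell\log L/\pi$. At $\zeta=iy$ with $|y|\le Y$ we have $1-|w|\ge e^{-\pi|y|/(2\ell)}\ge L^{-1/2}$. Lemma A.3 gives, for large $n$,

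$$\log|\Delta(iy)|\le\log A-cL^{1/2}/\log\ell\le-L^{1/4}.$$

On the other hand,

$$\frac1Y\int_{-Y}^Y\Big(1-\frac{|y|}Y\Big)\Delta(iy)\,dy=\delta+\int\Big\{\frac{\sin(Ys/2)}{Ys/2}\Big\}^2(\sigma-\tilde\sigma)(ds).$$

Since $|\beta'|\ge1/M$, the measure $\mu$ has density at most $M$. By (17), $\sigma$ has a bounded density, and so does $\tilde\sigma$. The last integral is therefore $O(1/Y)$, and $|\delta|\le C(\log\log n)^{-2}$.

*Step 4: the class $\mathcal P_2$.* By (16), $\beta$ and $\tilde\beta$ have the same sign. Replacing $z$ by $-z$ if needed, we take it to be positive. Then $|\Delta|\le A$ on the half-plane $\operatorname{Re}\zeta<\ell$. The map $w=\zeta/(2\ell-\zeta)$ takes this half-plane onto the unit disc, and the image of $[-1,1]$ contains $[-a,a]$ with $a=1/(2\ell+1)$.

Put $R=(L\ell/\log\ell)^{1/2}\asymp\kappa_n$. At $\zeta=-R$ we have $1-|w|=2\ell/(2\ell+R)$, so Lemma A.3 gives

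$$\log|\Delta(-R)|\le\log A-\frac{cL\ell}{R\log\ell}\le-c'R .$$

Both $\sigma$ and $\tilde\sigma$ are supported in $[1/M,\infty)$, so $|\Delta(-R)-\delta|\le Ce^{-R/M}$. Thus $|\delta|\le e^{-c\kappa_n}$.

For the additional bound, put $b=\beta(0)$ and average $\Delta(2\pi iy/b)$ over $y\in[0,1]$. By (14), the average has modulus at most $n^{-1/6+o(1)}$. For every integer $k\ge1$,

$$\Big|\int_0^1e^{2\pi iys/b}\,dy\Big|\le\pi M|s-kb| .$$

On the support of $\mu^{*k}$ we have $|s-kb|\le k\|\beta-b\|_\infty$. By (16) and (17), the average therefore differs from $\delta$ by at most $C(\|\beta-b\|_\infty+\varepsilon_n^{1/3})$.

*Step 5: the class $\mathcal P_1$.* Here $\beta\equiv b$ and $\tilde\beta\equiv\tilde b$. By (4), $F_\theta(t,v|\zeta)$ is a power series in $e^{b\zeta}$ whose linear coefficient is $\Lambda_0(t,v)$. It has period $2\pi i/b$, and

$$\Lambda_0(t,v)=\int_0^1e^{-2\pi iy}F_\theta(t,v|2\pi iy/b)\,dy . \tag{18}$$

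Let $\Phi(\zeta)=F_\theta(t_1,1|\zeta)$. For a small fixed $t_1$, we have $|\Phi'(0)|\ge t_1/M^2-Ct_1^2\ge c$.

Put $\xi=2\pi i(1/\tilde b-1/b)$. Periodicity gives $\Phi(\xi)=\Phi(2\pi i/\tilde b)$ and $\tilde\Phi(2\pi i/\tilde b)=\tilde\Phi(0)$. Hence $|\Phi(\xi)-\Phi(0)|\le2\varepsilon_n$ by (15). Since $\xi\to0$ by (16), and $\Phi''$ is uniformly bounded near zero, it follows that $|\xi|\le C\varepsilon_n$. Now (15) and (18) give $|\delta|\le C\varepsilon_n$. □

**Proof of Theorem 4.** We use Lemma A.2 with $\lambda_0\equiv1$ and $t_0=1/2$. Fix a small $\eta\le1-1/M$, so that all the perturbed models lie in $\mathcal P$. Suppose that $0<\delta\le1$ and $|\phi|\le1$ satisfy

$$\Big\|\delta+\int\phi(s)e^{sz}\,\Pi(ds)\Big\|_{L^2[-1,1]}\le2n^{-1/2}, \tag{19}$$

and perturb by $(\eta\delta,\eta\phi)$. This changes $\Lambda_0(1,1)$ by $\eta\delta/2$.

In the Poisson model, $f(x|z)$ and $P(T>1|Z=z)$ are bounded away from zero. By (7), the chi-squared divergence for one subject is at most $C/n$, so the divergence for the sample is bounded. The two-point bound ([19], Theorem 2.2) gives $R_n(\beta)\ge c\delta$. The choice $\phi=0$, $\delta=n^{-1/2}$ proves (a).

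For (b) and (c) we first bound $\Pi$ from below. Choose an interior point $v_0$ with $\beta'(v_0)\ne0$, and put $b=\beta(v_0)$. In case (c) we take $b=0$. In case (b) we may take $b\ne0$, and by reflection $b>0$.

For some $c,\gamma>0$, the measure $\mu_0$ dominates $c$ times Lebesgue measure on $[b-\gamma,b+\gamma]$. At points $s$ with $|s/k-b|\le\gamma/2$, the measure $\mu_0^{*k}$ therefore has density at least $c^k(\gamma/k)^{k-1}$. To see this, restrict the first $k-1$ summands to lie within $\gamma/(2k)$ of $s/k$.

If $b=0$, take $k=1+\lfloor2|s|/\gamma\rfloor$. If $b>0$, take $k=\lceil s/b\rceil$, which qualifies for all $s$ beyond some $s_0$. With $Q$ as in Lemma A.4 and $B$ large, we obtain $\Pi(ds)\ge e^{-Q(s)}ds$. This holds on $\mathbb R$ in case (c), and on $[s_0,\infty)$ in case (b).

Let $\delta$ be the corresponding lower bound in Lemma A.4, with $L=\log n$. Suppose no $\phi$ satisfies (19). The functions $z\mapsto\int\phi(s) e^{sz}\,\Pi(ds)$, $|\phi|\le1$, form a symmetric convex set in $L^2[-1,1]$. By the separation theorem there is a real function $K$ with $\|K\|_2=1$ such that $\psi_K(s)=\int_{-1}^1K(z)e^{sz}\,dz$ satisfies

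$$\delta\psi_K(0)-\int|\psi_K|\,d\Pi\ge2n^{-1/2}.$$

Put $\psi=\psi_K/\psi_K(0)$. Then $\psi(0)=1$, $|\psi(s)|\le n^{1/2}e^{|s|}$ on $\mathbb C$, and $\int|\psi|\,d\Pi<\delta$. This contradicts Lemma A.4. So (19) holds for some $\phi$, which proves (b) and (c). □

## REFERENCES

[1] Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. *J. R. Stat. Soc. Ser. B* **65** 701–710.

[2] Botosaru, I. (2020). Nonparametric analysis of a duration model with stochastic unobserved heterogeneity. *J. Econometrics* **217** 112–139.

[3] Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes* I, 2nd ed. Springer, New York.

[4] Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. *J. Amer. Statist. Assoc.* **119** 1044–1054.

[5] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

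[6] Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. *Rev. Econom. Stud.* **49** 403–409.

[7] Fay, M. P., Follmann, D., Swihart, B. J. and Dang, L. E. (2026). Vaccine efficacy estimands implied by common estimators used in individual randomized field trials. arXiv:2601.18587.

[8] Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43** 45–63.

[9] Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* **76** 325–330.

[10] Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2023). Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.

[11] Lee, S. (2006). Identification of a competing risks model with unknown transformations of latent failure times. *Biometrika* **93** 996–1002.

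[12] Levin, E. and Lubinsky, D. S. (2001). *Orthogonal Polynomials for Exponential Weights*. Springer, New York.

[13] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill, New York.

[15] Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

[16] Sun, Y., Gilbert, P. B. and McKeague, I. W. (2009). Proportional hazards models with continuous marks. *Ann. Statist.* **37** 394–426.

[17] Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

[18] Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72** 20–22.

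[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
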